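# Bayesian Inference for Long Memory and the Mean without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary Gaussian series with unknown mean and memory parameter $d\in[0,1/2)$, whose short memory spectral factor is only assumed continuous and positive. We fit the fractional exponential (FEXP) model by the exact likelihood. The coefficients receive independent normal priors with variances of order $1/(k\log^p k)$, where $p$ exceeds an absolute constant, and the prior density of $d$ is bounded, and bounded away from zero near the true value. We prove that the posterior recovers the short memory factor uniformly and recovers $d$ with error $o(1/\log n)$. No estimator improves on this rate throughout the class. The posterior of the mean merges in total variation with the one that would be used if the whole spectrum were known. So does the predictive distribution of the average of the next $H$ observations, uniformly over $H\ge n/\log n$. The resulting intervals have asymptotically exact coverage, and asymptotically the same length as those based on the true spectrum.

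**Keywords:** Bernstein–von Mises theorem; exact Gaussian likelihood; FEXP; long-range dependence; long-run forecasting; uniform posterior consistency

## 1 Introduction

Long memory matters in hydrology, climatology and economics largely because of its effect on uncertainty. The mean of $n$ observations has a standard error of order $n^{d-1/2}$. An error of order $1/\log n$ in $d$ therefore changes the width of an interval by a constant factor, and consistent estimation of $d$ is not enough to get that width right.

We study a Gaussian series with unknown mean $\mu$ and spectral density

$$f(\lambda)=|1-e^{-i\lambda}|^{-2d}f^*(\lambda), \tag{1}$$

where $f^*$ is even, continuous and positive. Nothing else is assumed about $f^*$.

The frequentist literature has consistent estimators of $d$ under weak conditions (Robinson 1995), while their rates depend on second-order assumptions about $f^*$ (see Soulier 2010). Efficient estimation of the mean was studied by Adenstedt (1974) and Dahlhaus (1995). Studentized intervals take an estimator with error $o_P(1/\log n)$ as an input (Robinson 2005; Abadir et al. 2009). Self-normalization offers another route to valid intervals (McElroy and Politis 2013), but does not reproduce the interval available when $f$ is known. Müller and Watson (2016) discuss the related problem of predicting long-run averages.

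On the Bayesian side, Liseo et al. (2001) worked with the Whittle likelihood. Holan, McElroy and Chakraborty (2009) started from (1), used the exact likelihood, and made the mean a parameter because of its importance for forecasting. Their consistency theorem, however, requires $\log f^*$ to be a trigonometric polynomial. For zero-mean series, Rousseau et al. (2012) proved consistency for $d$, and for $f$ in integrated distances, with rates for $f$ under smoothness conditions. Kruijer and Rousseau (2013) obtained rates and a normal limit for $d$ under Sobolev smoothness greater than one. Posterior results in the uniform norm, such as those of Castillo (2014) for regression and density estimation, also rely on smoothness.

In this paper we show that one explicit FEXP prior gives valid long-run inference under (1) alone. Its coefficient variances are only logarithmically smaller than $1/k$. To our knowledge, the rate for $d$, the uniform consistency, and the conclusions about the mean and forecasts are all new for a posterior distribution in this generality.

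The usual argument by prior mass and tests does not give these results. A continuous function may be approximated arbitrarily slowly, so that argument compares log likelihoods only to within $o(n)$, whereas the variance of the mean depends on the lowest few Fourier frequencies. We instead cover the parameter space by shifts of a small box, and show that each nonzero shift lowers the posterior density.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, Section 5 gives two examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Bayesian FEXP Model of Unbounded Order

### 2.1 The Model

Write $z=e^{i\lambda}$, and let $\int$ denote integration over the circle against $\mathrm d\lambda/2\pi$. Let $\mathcal C$ be the space of even, real, continuous functions on the circle. Put $V=\log f^*\in\mathcal C$ and

$$\theta=(d,V),\qquad \eta=-2\log|1-z|=\sum_{k\ge1}\frac{2\cos k\lambda}{k},\qquad h(\theta)=V+d\eta .$$

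Then (1) reads $f_\theta=e^{h(\theta)}$. We observe $x^{(n)}=(x_0,\dots,x_n)$. The $k\times k$ Toeplitz matrix with entries $\int fz^{j-l}$ is denoted $\Sigma_k(f)$.

### 2.2 Likelihood Calculations

The differences $y_j=x_{j+1}-x_j$ have spectral density $g_\theta=|1-z|^2f_\theta$. Integrating the exact likelihood over $\mu$ leaves the density of $y=(y_0,\dots,y_{n-1})'$. It is proportional to $e^{-\Lambda(\theta)/2}$, where

$$\Lambda(\theta)=\log\det\Sigma_n(g_\theta)+Q(\theta),\qquad Q(\theta)=y'\Sigma_n(g_\theta)^{-1}y .$$

We identify coefficient vectors with elements of the space $\mathcal P$ of polynomials in $z$ of degree less than $n$, and put $\langle F,G\rangle_g=\int F\overline Gg$. Let $\xi_\theta\in\mathcal P$ correspond to $\Sigma_n(g_\theta)^{-1}y$. Then

$$\langle \xi,\xi_\theta\rangle_{g_\theta}=\xi'y\quad(\xi\in\mathcal P),\qquad Q(\theta)=\max_{\xi\in\mathcal P}\{2\operatorname{Re}\xi'y-\|\xi\|_{g_\theta}^2\}. \tag{2}$$

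If $K_\theta$ is the reproducing kernel of $\mathcal P$ in $L^2(g_\theta)$, the derivative of $\Lambda$ in a direction $\zeta$ is

$$\Lambda'(\theta)[\zeta]=\int Z_\theta\,h(\zeta),\qquad Z_\theta=g_\theta\{K_\theta(\lambda,\lambda)-|\xi_\theta|^2\}. \tag{3}$$

### 2.3 Priors and Posteriors

Fix $\tau,c>0$ and $p>3$. Let $V=\sum_{k=0}^m b_k\cos k\lambda$, with independent coefficients

$$b_0\sim\mathcal N(0,\tau^2/2),\qquad b_k\sim\mathcal N\left(0,\frac{\tau^2}{(k+1)\{1+c\log(k+1)\}^p}\right),\quad k\ge1. \tag{4}$$

We allow $m=\infty$, in which case the prior does not depend on $n$, or any deterministic order $m=m_n\ge n$. The $j$th dyadic block of the series has expected uniform norm $O(j^{(1-p)/2})$, so $V\in\mathcal C$ almost surely.

The parameters $V$, $d$ and $\mu$ are independent a priori. The prior of $d$ has a bounded density on $(-1/2,1/2)$. The prior of $\mu$ is flat, or has a bounded, continuous, positive density. We write $\Pi$ for the prior and $\Pi(\cdot\mid x^{(n)})$ for the exact posterior.

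## 3 Estimation

We estimate $d$ by its posterior mean $\widehat d$. The mean of the series and long-run forecasts are treated together, by setting

$$X_H=\frac1H\sum_{t=n+1}^{n+H}x_t\quad(H<\infty),\qquad X_\infty=\mu .$$

Our benchmark is an oracle who knows the true spectrum but not the mean. Let $\widehat X_H$ be the oracle's best linear unbiased predictor of $X_H$, and let $s_H^2$ be its mean squared error. In particular, $\widehat X_\infty$ is the generalized least squares estimator of $\mu$. The ratio $(X_H-\widehat X_H)/s_H$ is exactly standard normal.

## 4 Asymptotic Properties

**Assumption A.** The series is stationary and Gaussian, with mean $\mu_0$ and spectral density $f_{\theta_0}$, where $d_0\in[0,1/2)$ and $V_0\in\mathcal C$. The prior is that of Section 2.3, and the prior density of $d$ is bounded away from zero in a neighborhood of $d_0$.

Thus the uniform prior on $(0,1/2)$ covers every $d_0>0$, and the uniform prior on $(-1/2,1/2)$ also covers $d_0=0$.

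**Theorem 1.** *There is an absolute constant $p_0$ such that, under Assumption A with $p\ge p_0$, for every $\epsilon>0$,*

$$\Pi\big(|d-d_0|\log n+\|V-V_0\|_\infty>\epsilon\mid x^{(n)}\big)\to0$$

*in probability. Moreover $\widehat d-d_0=o_P(1/\log n)$.*

**Theorem 2.** *Under the conditions of Theorem 1,*

$$\sup_{n/\log n\le H\le\infty}\mathbb E\,\big\|\Pi(X_H\in\cdot\mid x^{(n)})-\mathcal N(\widehat X_H,s_H^2)\big\|_{TV}\to0 .$$

*Uniformly over these $H$, the equal-tailed credible interval of any fixed level has coverage tending to that level. The ratio of its length to that of the oracle interval tends to one in probability.*

The rate for $d$ cannot be improved.

**Theorem 3.** *For any estimators $\widetilde d_n$ and any positive $\epsilon_n\to0$, there are $d_0\in(0,1/2)$ and $V_0\in\mathcal C$ such that, for the zero-mean Gaussian series with these parameters,*

$$\limsup_n\mathbb P(|\widetilde d_n-d_0|>\epsilon_n/\log n)\ge1/3 .$$

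**Remark 1.** The role of (4) can be seen in Lemma 1 below. The prior spreads the information about $d$ over a number of octaves proportional to $\log n$. The increments of $V_0$ over these octaves telescope, so a bounded disturbance moves the estimate of $d$ by only $O(1/\log n)$.

**Remark 2.** A large $p$ need not shrink the first coefficients heavily. With $c=\beta/p$, the $k$th variance tends to $\tau^2(k+1)^{-1-\beta}$ as $p\to\infty$, for each fixed $k\ge1$.

## 5 Case Studies

### 5.1 Aggregation

Add to fractional noise with parameter $d>0$ an independent aggregate of less persistent components, with spectral density $\int_0^de^{s\eta}\,\mathrm ds$. Then $f^*=1+(1-e^{-d\eta})/\eta$, which approaches its value at zero logarithmically. It belongs to no Hölder class, and hence to no Sobolev class of order greater than $1/2$. Theorems 1 and 2 apply.

### 5.2 A Misleading Local Slope

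Let $s=\log(10/|\lambda|)$ and $V_0=s^{-1/4}\sin\sqrt s$. This function belongs to $\mathcal C$, and its derivative in $s$ is $\frac12s^{-3/4}\cos\sqrt s+O(s^{-5/4})$. Suppose the exact log–log slope at frequency $n^{-1/2}$ is extrapolated to frequency $1/n$. Along a subsequence, the result misses the log spectrum by an amount of order $(\log n)^{1/4}$. The posterior interval for $\mu$ nevertheless has the correct asymptotic length.

## 6 Discussion

Under (1), ignorance of the spectrum has no first-order cost for inference about the mean or long-run averages, and an FEXP posterior attains the oracle's performance. We have not tried to minimize $p_0$. We do not claim polynomial rates for this prior when $f^*$ is smooth. The results also do not cover short forecast horizons or the random-order prior of Holan et al. (2009).

## Appendix A - Preliminary Estimates

Throughout, $n$ is large and

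$$L=\log n,\qquad \delta=L^{-p/8},\qquad M=2^{j_0}\asymp n\delta^4,\qquad |\theta|_n=L|d|+\|V\|_\infty ,$$

with $j_0$ an integer. Constants in $\lesssim$ may depend on the prior and on $\theta_0$. We write $a\preceq b$, or $a=O^*(b)$, if $|a|\lesssim L^Cb$ with an *absolute* exponent $C$, independent of $p$ and $\theta_0$. Only finitely many such exponents occur. We choose $p_0$ so large that every $O^*(\delta)$ below tends to zero.

We use the following classical facts (Zygmund 1959; Simon 2005).

**(F1)** If $u(x)\to0$ at infinity, then $\|\sum_{k\in\mathbb Z}u(|k|)z^k\|_1\lesssim\int_0^\infty(1+x)|u''(x)|\,\mathrm dx$. A trigonometric polynomial $\phi$ of degree $k\ge 1$ satisfies $\|\phi'\|_q\le k\|\phi\|_q$ and $\|\phi\|_q\lesssim k^{1-1/q}\|\phi\|_1$. Fourier partial sums of order $k$ have norm $O(\log k)$ on $L^1$ and $L^\infty$.

**(F2)** For an even weight $g$, let $A_j$ minimize $\|A\|_g^2$ over polynomials of degree at most $j$ with $A(0)=1$, and let $v_j$ be the minimum. Then $A_j$ has no zeros in the closed disk, where $|z^jA_j(1/z)|\le|A_j(z)|$. Also $\det\Sigma_k(g)=\prod_{j<k}v_j$. The reproducing kernel for degrees below $k$ satisfies

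$$K_k(\lambda,\lambda)=\sum_{j<k}\frac{|A_j|^2}{v_j},\qquad |K_k(\lambda,\nu)|\le\frac{2|A_k(e^{i\lambda})A_k(e^{i\nu})|}{v_k|e^{i\lambda}-e^{i\nu}|}.$$

For $g=|1-z|^{2\alpha}$ with $\alpha>-1/2$, one has $v_j=\Gamma(j+1)\Gamma(j+1+2\alpha)/\Gamma(j+1+\alpha)^2$; see Deift et al. (2014, (1.14)).

**(F3)** Put $\|W\|_{1/2}^2=\sum_{k\ge1}k|\widehat W_k|^2$. Composition with a 1-Lipschitz function does not increase this seminorm. The function $W\mapsto\log\det\Sigma_k(e^W)$ is convex, by Heine's formula. It is at most $k\int W+\|W\|^2_{1/2}$, because the convergence in the strong Szegő theorem is monotone.

### A.1 The Center of the Posterior

Let $\Omega$ multiply $\cos k\lambda$ by $a(k)$, where $a(x)=4\tau^{-2}(x+1)\{1+c\log(x+1)\}^p$. The squared Cameron–Martin norm of (4) is $\frac12\int V\Omega V$. Put $R=n(\Omega+n)^{-1}$. If $m<\infty$, set $R=0$ at frequencies above $m$, and restrict all parameters other than $\theta_0$ to degree at most $m$.

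Fix a smooth even $\gamma$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and to zero outside $(-1,1)$. Let $S_j$ be the Fourier multiplier $\gamma(k/2^j)$. Put $S=D_{j_0}=S_{j_0}$ and $D_j=S_j-S_{j-1}$ for $j>j_0$. These operators have kernels bounded in $L^1$, and $\sum_{j\ge j_0}D_jV=V$ uniformly for $V\in\mathcal C$. Define

$$\eta_M=S\eta,\qquad B\theta=V+d\eta_M,\qquad \rho_\theta=e^{-B(\theta-\theta_0)},\qquad J=n\int\eta_M(I-R)\eta_M .$$

**Lemma 1.** *The kernel of $R$ has bounded $L^1$ norm. For $j>j_0$, that of $RD_j$ has $L^1$ norm $\lesssim n2^{-j}j^{1-p}$. Moreover*

$$\|\eta_M\|_\infty\lesssim L,\quad \|\eta-\eta_M\|_1\lesssim M^{-1},\quad J\gtrsim L^{p+1},\quad n\|(I-R)\eta_M\|_1\lesssim L^p .$$

*Proof.* Let $r=n/(n+a)$. Since $a'\asymp a/(1+x)$ and $|a''|\lesssim a/(1+x)^2$, both $|r'|$ and $(1+x)|r''|$ are $\lesssim na'/(n+a)^2$, whose integral is at most one. Thus (F1) bounds the kernel of $RS$. It also gives the bounds $n2^{-j}j^{-p}$ for $RD_j$ and $2^{-j}$ for $\|D_j\eta\|_1$. Truncation at $m$ costs at most a factor $O(j)$. Summing over $j$ gives the claims for $R$ and $\eta-\eta_M$.

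The coefficients of $\eta_M$ sum to $O(L)$, and $J\gtrsim\sum_{1\le k\le\sqrt n}a(k)/k^2\gtrsim L^{p+1}$.

The Fourier coefficients of $n(I-R)\eta_M$ for $k\ge1$ are $b(k)r(k)\gamma(k/M)$, where $b(x)=a(x)/x$. On $[1,M]$ we have $b\lesssim L^p$ and $x|b'|+x^2|b''|\lesssim L^{p-1}$. Extend the coefficient function smoothly to $[0,1]$, which changes only the constant term. Then (F1) gives the last bound. □

Put $U=V+dR\eta_M$. When one of $V,V'$ is a cosine polynomial, define

$$\mathcal H(\theta,\theta')=\int V\Omega V'+n\int B\theta\,B\theta'=\int U(\Omega+n)U'+Jdd' .$$

We introduce a countable family of linear functionals $\psi_i$, with thresholds $t_i$. The first is $\psi_0(\theta)=d$, to which we assign level $j_0$. The others at level $j\ge j_0$ are $(D_jU)(\lambda)$, for $\lambda\in[0,\pi]\cap2^{-j-2}\pi\mathbb Z$.

Let $e_i$ satisfy $\mathcal H(e_i,\cdot)=\psi_i$. Explicitly, $e_0=J^{-1}(1,-R\eta_M)$. Every other $e_i$ has first component zero, and its second component is the even part of a translate of the kernel of $RD_j/n$. Lemma 1 and summation of $1/(a(k)+n)$ give the following bounds, up to constants.

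| $\psi_i$ | $t_i$ | $n\lVert Be_i\rVert_1$ | $\mathcal H(e_i,e_i)$ |
|---|---|---|---|
| $d$ | $\delta/L$ | $1/L$ | $L^{-p-1}$ |
| $(SU)(\lambda)$ | $\delta$ | $1$ | $L^{1-p}$ |
| $(D_jU)(\lambda)$, $j>j_0$ | $j^{-p/4-1}$ | $L^2\delta^2t_i$ | $j^{-p}$ |

In the first two rows, $Be_i$ has degree below $M$ and $\|Be_i\|_\infty\lesssim L\delta^8$. Also $h(e_i)=Be_i$ for $i\ne0$, while $n\|h(e_0)-Be_0\|_1\lesssim\delta^4/L$. Hence, for all $i$,

$$n\|Be_i\|_1+n\|h(e_i)\|_1\lesssim t_i/\delta. \tag{A.1}$$

**Lemma 2.** *There is a nonrandom $\theta_*=(d_*,V_*)$ with $|\theta_*-\theta_0|_n\to0$ and $\|D_jV_*\|_\infty\lesssim n2^{-j}j^{1-p}$ for $j>j_0$, such that*

$$\int V_*\Omega W=n\int(\rho_{\theta_*}-1)B\zeta \tag{A.2}$$

*for all $\zeta=(\Delta,W)$ with $W$ a cosine polynomial.*

*Proof.* For $F\in\mathcal C$, let $\mathcal TF$ be the parameter with $d=n\int F\,Be_0$ and $U=RF$. Then $\mathcal H(\mathcal TF,\zeta)=n\int FB\zeta$, and Lemma 1 gives $|\mathcal TF|_n\lesssim\|F\|_\infty$. For a fixed cosine polynomial $F$, we have $d=O(1/J)$ and $RF\to F$. By density,

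$$\epsilon_n:=|\mathcal TV_0-(0,V_0)|_n\to0 .$$

Since $\|B\vartheta\|_\infty\lesssim|\vartheta|_n$, the map

$$\vartheta\mapsto\mathcal TV_0-(0,V_0)+\mathcal T(e^{-B\vartheta}-1+B\vartheta)$$

is a contraction of the ball $|\vartheta|_n\le2\epsilon_n$ in $\mathbb R\times\mathcal C$. Let $\vartheta$ be its fixed point and put $\theta_*=\theta_0+\vartheta$. Then $(d_*-d_0,V_*)=\mathcal T(V_0+e^{-B\vartheta}-1+B\vartheta)$. Applying $\mathcal H(\cdot,\zeta)$ gives (A.2). Finally, $V_*$ is the image under $R$ of a uniformly bounded function, so Lemma 1 bounds $D_jV_*$. □

Define the box

$$\mathcal B=\{\theta:|\psi_i(\theta-\theta_*)|\le2t_i\text{ for all }i\}.$$

By Bernstein's inequality, $\|D_jU\|_\infty$ is at most twice its maximum over the grid. Summing over $j$ gives

$$|\theta-\theta_*|_n\lesssim\delta,\qquad \|V-SV\|_\infty\lesssim\delta^2\qquad(\theta\in\mathcal B). \tag{A.3}$$

Our reference point is $\theta_r=(d_*,SV_*)$. We write $g_r,\xi_r,\rho_r$ for the associated objects, and $g_0$ for $g_{\theta_0}$.

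### A.2 Prediction Polynomials

Call $\theta$ *regular* if $|d-d_0|\le1/L$ and $\|V\|_\infty\le C_0$. Here $C_0>\|V_0\|_\infty+1$ is fixed so that $\Pi(\|V\|_\infty\le C_0)\ge1/2$. The points $\theta_0$ and $\theta_r$, and all points of $\mathcal B$, are regular. For $|\lambda|\le\pi$ put

$$w=(|\lambda|+1/n)^{d_0-1},\qquad \kappa=\min(1,n|\lambda|),\qquad \|F\|_*=\sup|F|/w .$$

For regular $\theta$ we have $g_\theta w^2\asymp\kappa^{2-2d}\le\kappa$.

Let $P$ be the orthogonal projection onto $\mathcal P$ in $L^2(g_r)$, and let $K$ be its kernel. Put $\Xi(\lambda,\nu)=|K(\lambda,\nu)|^2g_r(\lambda)g_r(\nu)$. Write $g_r=\sigma^2|G|^2$, with $G$ outer and $G(0)=1$.

**Lemma 3.** *(i) For the weight $g_\theta$ with $\theta$ regular, $K_k(\lambda,\lambda)\lesssim kw^2$ for $k\le n$. For regular $\theta,\theta'$, any measurable set $E$ and $\xi\in\mathcal P$,*

$$\int_E|\xi|^2g_{\theta'}\lesssim n|E|\,\|\xi\|^2_{g_\theta},\qquad \|\xi\|_{g_{\theta'}}\asymp\|\xi\|_{g_\theta}. \tag{A.4}$$

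*(ii) For the weight $g_r$ and $ML^2\le j\le n$, we have $|A_j|\lesssim w$ and $\|A_jG-1\|_2^2\lesssim1/j$.*

*(iii) For functions $a,F$ and trigonometric polynomials $\phi$ of degree below $2M$,*

$$\|P(aF)\|_*\lesssim L\|a\kappa\|_\infty\|F\|_*, \tag{A.5}$$

$$\Big|\iint\{\phi(\lambda)-\phi(\nu)\}a(\nu)\Xi(\lambda,\nu)\Big|\lesssim ML\|a\kappa\|_\infty\|\phi\|_1, \tag{A.6}$$

$$\int|\phi|\,|g_rK(\lambda,\lambda)-n|\preceq\delta^2n\|\phi\|_1. \tag{A.7}$$

*Proof.* Put $\alpha=1-d$. For any regular weight, factored as $\sigma^2|G|^2$, we have $\|A_jG-1\|_2^2=v_j/\sigma^2-1$. We first show that

$$v_j/\sigma^2-1\lesssim1/j \tag{A.8}$$

implies $|A_j|\lesssim w$ when $1\le j\le n$.

Inside the disk, $|G(z)|\asymp|1-z|^\alpha$, and the Cauchy–Schwarz inequality gives $|A_jG-1|\lesssim\{j(1-|z|)\}^{-1/2}$. For $1<|z|\le1+1/(2j)$, (F2) gives $|A_j(z)|\lesssim|A_j(1/\bar z)|$. On the circle $|z-e^{i\lambda}|=1/(2j)$, therefore,

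$$|A_j(z)|\lesssim|1-z|^{-\alpha}\big(j\,|1-|z||\big)^{-1/2}.$$

Average the logarithm over this circle. The average of $\log(j|1-|z||)$ is bounded below, and that of $\log|1-z|$ is $\log\max\{|1-e^{i\lambda}|,1/(2j)\}$. Subharmonicity of $\log|A_j|$ now gives $|A_j(e^{i\lambda})|\lesssim w$.

By (F2), the weight $|1-z|^{2\alpha}$ satisfies (A.8) for all $j\ge1$. Thus $K_k(\lambda,\lambda)\lesssim kw^2$ for this weight, and by comparison for every regular weight. This gives the first bound in (A.4). The second follows by taking $E=[-1/n,1/n]$, since regular weights are comparable outside $E$.

For (ii), write $G=(1-z)^\alpha e^Y$, where $Y$ is a polynomial of degree below $M$ with $Y(0)=0$. Its real part is bounded on the unit circle. By (F1), $|Y|\lesssim L$ on the unit circle, and hence on $|z|=1+1/M$. For $j\ge ML^2$, Cauchy's estimates show that the Taylor polynomial of $e^{-Y}$ of degree $\lfloor j/2\rfloor$ has uniform error at most $1/n$. Multiply it by the polynomial $A_{\lfloor j/2\rfloor}$ of the weight $|1-z|^{2\alpha}$. The product is admissible in the definition of $v_j$, which proves (A.8) and thus (ii).

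Now (F2) gives $|K(\lambda,\nu)|\lesssim w(\lambda)w(\nu)\min(n,1/|\lambda-\nu|)$, with distances taken on the circle. This proves (A.5). Together with $\|\phi(\cdot+t)-\phi\|_1\lesssim M|t|\|\phi\|_1$, it proves (A.6).

Finally, $g_rK(\lambda,\lambda)-n=\sum_{j<n}(\sigma^2|A_jG|^2/v_j-1)$. By (i), the terms with $j<ML^2$ have a sum bounded by $O(ML^2)$. By (ii), each remaining term has $L^2$ norm $O(j^{-1/2})$. Since $\|\phi\|_2\lesssim\sqrt M\|\phi\|_1$, (A.7) follows. □

### A.3 Polynomial Multipliers

The function $\chi$ in the next lemma is the reciprocal of Capon's spectral estimate. Its expression through autoregressive spectra is due to Burg (1972).

**Lemma 4.** *Let $u\in\mathcal C$ and $\varepsilon=\|u\|_{1/2}^2/M<\infty$. For the weight $e^u$, put $\chi=K_M(\lambda,\lambda)/M$, $q=e^u\chi$ and $O=A_{M-1}/v_{M-1}$. Then*

$$\int(q-1-\log q)\le\varepsilon,\qquad \int e^u\chi^2\le\int\chi. \tag{A.9}$$

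*If $e^{-u}\le T$, where $T\ge1$, then also*

$$\int e^u|\chi-e^{-u}|^2\lesssim T\varepsilon,\qquad \int e^u|O-e^{-u}|^2\le T\|u\|_1+\varepsilon. \tag{A.10}$$

*Proof.* We have $\int q=1$. Concavity of the logarithm, $\int\log|A_j|=0$ and (F3) give

$$\int\log\chi\ge-M^{-1}\sum_{j<M}\log v_j\ge-\int u-\varepsilon .$$

This is the first bound. Next, $K_M(\lambda,\lambda)^2\le M\int|K_M(\lambda,\nu)|^2\,\mathrm d\nu/2\pi$ by the Cauchy–Schwarz inequality. Integrating against $e^{u(\lambda)}$ gives the second.

If $e^{-u}\le T$, then $\chi\le T$. The integrand in the third bound is $e^{-u}(q-1)^2$. It is at most $T(q-1)^2$ when $q\le2$, and at most $\chi q\le Tq$ otherwise. In both cases it is $\lesssim T(q-1-\log q)$.

The last integral equals $\int e^{-u}-1/v_{M-1}$. As $v_j$ decreases, $\log v_{M-1}\le\int u+\varepsilon$. The integral is therefore at most $\int(e^{-u}-1+u)+\varepsilon\le T\|u\|_1+\varepsilon$. □

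## Appendix B - The Exact Likelihood

Let $\xi^\circ$ be the projection of $\xi_r$, in $L^2(g_r)$, onto the span of $\{z^j:M\le j<n-M\}$. Multiplying $\xi^\circ$ by a trigonometric polynomial of degree below $M$ gives an element of $\mathcal P$.

**Lemma 5.** *With probability tending to one, $\|\xi_r\|_*\preceq\sqrt n$ and $\|\xi_r-\xi^\circ\|_*\preceq\delta^2\sqrt n$, and simultaneously for all cosine polynomials $\phi$ of degree below $2M$,*

$$\int\phi\,(g_r|\xi_r|^2-n\rho_r)=O^*(\delta^2n\|\phi\|_1)+o(\delta^{-4})\|\phi\|_\infty. \tag{B.1}$$

*Proof.* By (2) and (A.4), the coordinates of $\xi_r$ in a real orthonormal basis for $g_r$ form a centered Gaussian vector whose covariance matrix has bounded norm. By Lemma 3,

$$\mathbb E|\xi_r|^2\lesssim nw^2,\qquad \mathbb E|\xi_r-\xi^\circ|^2\lesssim K_n(\lambda,\lambda)-K_{n-2M}(\lambda,\lambda)\lesssim Mw^2 .$$

Gaussian tail bounds on a grid of mesh $n^{-4}$, with Bernstein's inequality, give the first two claims.

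Put $a=g_0/g_r=\rho_re^{(d_0-d_*)(\eta-\eta_M)}$. Then $a\kappa\lesssim1$ and $|a-\rho_r|\kappa\lesssim|d_0-d_*||\eta-\eta_M|$. The expectation of $\int\phi g_r|\xi_r|^2$ is $\iint\phi(\lambda)a(\nu)\Xi(\lambda,\nu)$. By (A.6) it equals $\int\phi ag_rK(\lambda,\lambda)$, up to the first error in (B.1). Replacing $a$ by $\rho_r$ costs $o(n/M)\|\phi\|_\infty$. Then (A.7) replaces $g_rK(\lambda,\lambda)$ by $n$.

Let $Y=g_r|\xi_r|^2-\mathbb Eg_r|\xi_r|^2$. Then $\int\phi Y=\int\phi\,S_{j_0+2}Y$. Each value of $S_{j_0+2}Y$ is a centered Gaussian quadratic form. Its variance is $O(nM)$, by Bessel's inequality, the bound $g_rK(\lambda,\lambda)\lesssim n$, and the bound $O(M)$ for the squared $L^2$ norm of the kernel of $S_{j_0+2}$. The exponential tail bound for such forms, on a grid of $O(M)$ points, gives $\|S_{j_0+2}Y\|_\infty\lesssim L\sqrt{nM}$ with probability tending to one. □

The rest of this appendix is deterministic, on the event of Lemma 5.

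**Lemma 6.** *Uniformly over $\theta\in\mathcal B$ and over $i$, writing $e_i=(\Delta_i,W_i)$,*

$$\|\xi_\theta-\xi_r\|_*\preceq\delta\sqrt n,\qquad \Lambda'(\theta)[e_i]+\int V\Omega W_i=\psi_i(\theta-\theta_*)+o(t_i).$$

*Proof.* Put $u=\log(g_\theta/g_r)$ and $a=e^u-1$. By (A.3),

$$|a|\lesssim\delta\kappa^{-1/4},\qquad |a-u|\lesssim\delta^2\kappa^{-1/4}. \tag{B.2}$$

Equation (2) gives $\xi_\theta+P(a\xi_\theta)=\xi_r$. By (A.5), the operator $Pa$ has norm $O^*(\delta)$ for $\|\cdot\|_*$. A Neumann series proves the first claim, and also $\|\xi_\theta-\xi_r+P(a\xi_r)\|_*\preceq\delta^2\sqrt n$. In particular, $|Z_\theta|\preceq n$, and

$$g_\theta|\xi_\theta|^2=g_r\{(1+a)|\xi_r|^2-2\operatorname{Re}\overline{\xi_r}P(a\xi_r)\}+O^*(\delta^2n).$$

Let $\phi$ be a cosine polynomial of degree below $M$, and put $\mathcal E=\delta^2n\|\phi\|_1+\delta^{-4}\|\phi\|_\infty$. Since $\phi\xi^\circ\in\mathcal P$, we have $\langle P(a\xi_r),\phi\xi^\circ\rangle_{g_r}=\langle a\xi_r,\phi\xi^\circ\rangle_{g_r}$. Replacing $\xi^\circ$ by $\xi_r$ on each side costs $O^*(\mathcal E)$. Hence

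$$\int\phi g_\theta|\xi_\theta|^2=\int\phi(1-u)g_r|\xi_r|^2+O^*(\mathcal E).$$

Write $u=u_0+(V-SV)+(d-d_*)(\eta-\eta_M)$. Here $u_0=Su$ has degree below $M$ and $\|u_0\|_\infty\lesssim\delta$. The other two terms contribute $O^*(\mathcal E)$, by (A.3) and Lemma 1. Apply (B.1) to $\phi(1-u_0)$, and note that $\rho_r(1-u_0)=\rho_\theta+O(\delta^2)$. We obtain $\int\phi g_\theta|\xi_\theta|^2=n\int\phi\rho_\theta+O^*(\mathcal E)$.

The operator $Pa$ is self-adjoint on $\mathcal P$, so its Hilbert norm is its spectral radius, which is $O^*(\delta)$. With $K_\lambda=K(\cdot,\lambda)$, expanding $K_\theta(\lambda,\lambda)=\langle(I+Pa)^{-1}K_\lambda,K_\lambda\rangle_{g_r}$ gives

$$g_\theta K_\theta(\lambda,\lambda)=(1+a)g_rK(\lambda,\lambda)-\int a(\nu)\Xi(\lambda,\nu)\frac{\mathrm d\nu}{2\pi}+O^*(\delta^2n).$$

By (A.6) and (A.7), its integral against $\phi$ is $n\int\phi+O^*(\mathcal E)$. Thus

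$$\int\phi Z_\theta=n\int\phi(1-\rho_\theta)+O^*(\mathcal E).$$

Use this with $\phi=Be_i$ for the first two rows of the table, where $\mathcal E\preceq\delta^2$. Use $|Z_\theta|\preceq n$ for the third row and for $h(e_0)-Be_0$. In every case,

$$\Lambda'(\theta)[e_i]=n\int(1-\rho_\theta)Be_i+o(t_i).$$

Adding $\int V\Omega W_i$ and using (A.2) gives

$$\int(V-V_*)\Omega W_i+n\int(\rho_{\theta_*}-\rho_\theta)Be_i+o(t_i).$$

Since $\rho_{\theta_*}\to1$ uniformly, $\rho_{\theta_*}-\rho_\theta=B(\theta-\theta_*)+o(\delta)$. By (A.1), the last display is $\mathcal H(\theta-\theta_*,e_i)+o(t_i)$. □

The next lemma says that $\Lambda$ lies almost above its tangent planes at points of $\mathcal B$, however large the displacement.

**Lemma 7.** *Let $\theta\in\mathcal B$ and $\zeta=(\Delta,W)$, where $W$ is a cosine polynomial and $|d+\Delta|<1/2$. Then*

$$\{\Lambda(\theta)+\Lambda'(\theta)[\zeta]-\Lambda(\theta+\zeta)\}_+\preceq\mathcal R:=1+\delta^2n\|h(\zeta)\|_1+\delta^{-4}(\|W\|_{1/2}^2+|\Delta|).$$

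*Proof.* The log determinant is convex by (F3). Put $\widetilde Q=Q(\theta+\zeta)$, $\widetilde g=g_{\theta+\zeta}$ and $X=\int g_\theta|\xi_\theta|^2\{1-h(\zeta)\}$. It suffices to prove $\widetilde Q\ge X-O^*(\mathcal R)$.

*Step 1: truncation.* Let $\widetilde\eta=\min(\eta,2L)$. It differs from $\eta$ on an interval $E$ of length $O(1/n)$, and $\|\eta-\widetilde\eta\|_1\lesssim1/n$. Its Fourier coefficients are $O\{\min(1/k,n/k^2)\}$, so $\|\widetilde\eta\|_{1/2}^2\lesssim L$. Put

$$u_1=W+\Delta\widetilde\eta,\qquad T=1+2L,\qquad \omega=\min(e^{-u_1},T),\qquad \varepsilon=\|u_1\|_{1/2}^2/M .$$

Then $n\varepsilon+\delta^2n\|u_1\|_1\preceq\mathcal R$. Outside $E$ we have $\widetilde g=g_\theta e^{u_1}\le g_\theta/\omega$. Everywhere,

$$\widetilde gw^2\asymp\kappa^{2-2(d+\Delta)}e^{u_1}\le e^{u_1}\le1/\omega. \tag{B.3}$$

*Step 2: splitting $\xi_\theta$.* Let $F=\xi_\theta-\xi^\circ$, so that $\|F\|_*\preceq\delta\sqrt n$. Let $A=A_{\lfloor n/2\rfloor}$ for the weight $g_r$. By Lemma 3(ii), the first $M$ Taylor coefficients of $AG-1$ have absolute sum $O(\sqrt{M/n})$. Those of $1/(AG)$ therefore have absolute sum at most two.

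Let $F_M$ be the Taylor polynomial, of degree below $M$, of $F/A=FG/(AG)$. By (F1), $\|F_M\|_\infty\lesssim L\|FG\|_\infty\lesssim L\|F\|_*$. Put $\xi^-=AF_M$ and $\xi^+=F-\xi^-$. Then $\xi^-$ has degree below $n-M$, $\xi^+$ is divisible by $z^M$, and

$$\xi_\theta=\xi^\circ+\xi^-+\xi^+,\qquad \|\xi^\pm\|_*\preceq\delta\sqrt n .$$

*Step 3: a test polynomial.* Take $\chi$ and $O$ from Lemma 4 for $u=-\log\omega$. By (F3), the seminorm of $u$ is at most that of $u_1$, and $\|u\|_1\le\|u_1\|_1$. The function

$$\xi=\chi\xi^\circ+O\xi^-+\overline O\xi^+$$

belongs to $\mathcal P$. By (A.10),

$$\int\frac{|\xi-\omega\xi_\theta|^2}{\omega w^2}\preceq n\varepsilon+\delta^2n(\|u_1\|_1+\varepsilon)\preceq\mathcal R .$$

Insert $\xi$ in (2) and complete the square:

$$\widetilde Q\ge\int\omega g_\theta|\xi_\theta|^2-\int\frac{g_\theta|\xi-\omega\xi_\theta|^2}{\omega}-\int_E\widetilde g|\xi|^2 .$$

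The second integral is $O^*(\mathcal R)$. So is the third, by (B.3) and $\int_E\omega|\xi_\theta|^2/w^2\preceq1$. Also $\omega\ge1-u_1-(-u_1-2L)_+$. Therefore

$$\widetilde Q\ge X-O^*(\mathcal R)-O^*\Big(n\int(-u_1-2L)_+\Big). \tag{B.4}$$

*Step 4: deep troughs.* Take $\chi_1$ and $q_1$ from Lemma 4 for $u=u_1$. Since $-u_1=\log\chi_1-\log q_1$,

$$(-u_1-2L)_+\le\chi_1/n^2+(q_1-1-\log q_1).$$

The integral of the second term is at most $\varepsilon$.

For the first term, use multiples of $\xi=\chi_1\xi^\circ$ in (2). We have $\xi'y=\langle\chi_1\xi^\circ,\xi_r\rangle_{g_r}$, and $\|\chi_1\|_\infty\lesssim M\int\chi_1$. Lemma 5 therefore gives $\operatorname{Re}\xi'y\ge\frac n2\int\chi_1$. By (B.3) and (A.9), $\|\xi\|^2_{\widetilde g}\preceq n\int\chi_1$. Hence $n\int\chi_1\preceq\widetilde Q$.

Now (B.4) yields $\widetilde Q\ge X-O^*(\mathcal R)-\widetilde Q/n$. If $\widetilde Q\ge X$ there is nothing to prove. Otherwise $\widetilde Q/n\le X/n\preceq1+\|h(\zeta)\|_1\preceq\mathcal R$. □

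## Appendix C - Proofs of the Theorems

**Proposition 1.** *Under the conditions of Theorem 1, with the flat prior on $\mu$, we have $\Pi(\mathcal B^c\mid x^{(n)})=o_P(1/n)$.*

*Proof.* *Step 1: a preliminary restriction.* We use the standard remaining-mass argument (Ghosal and van der Vaart 2017). Regular parameters have prior mass $\gtrsim1/L$. On the event $Q(\theta_0)\le2n$, whose probability tends to one, (A.4) gives $\Lambda(\theta)-\Lambda(\theta_0)\lesssim n$ for all of them.

Let $\mathcal F=\{\|V\|_\infty\le n^{3/5},\ |d|<1/2\}$. By the theorems of Fernique and Anderson, $\Pi(\mathcal F^c)\lesssim e^{-c'n^{6/5}}$ for some $c'>0$, uniformly in $m$. Likelihood ratios have expectation one, so $\Pi(\mathcal F^c\mid x^{(n)})=o_P(1/n)$.

*Step 2: covering by shifts.* The remaining argument is in the spirit of the Peierls argument of statistical mechanics, with the shifts chosen by an $\ell^1$ penalty. If $i$ has level $j$, put $\beta_i=j^{p/4}$. The table gives $\beta_i\mathcal H(e_i,e_i)\le t_i^2$. For a finitely supported integer sequence $N=(N_i)$, define

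$$\zeta_N=\sum_iN_i\frac{\beta_i}{t_i}e_i,\qquad \beta(N)=\sum_i|N_i|\beta_i .$$

Given $\theta$, consider minimizing

$$\Phi(N)=-\mathcal H(\theta-\theta_*,\zeta_N)+\tfrac12\mathcal H(\zeta_N,\zeta_N)+\beta(N).$$

A minimizer exists for $\Pi$-almost every $\theta$. Indeed, Gaussian tails and the Borel–Cantelli lemma give $\|D_jV\|_\infty=O(j^{(1-p)/2})$ almost surely. Together with Lemma 2, this lets us write $\theta-\theta_*=\theta_1+\theta_2$, where the second component of $\theta_1$ is a cosine polynomial and $|\psi_i(\theta_2)|\le t_i/2$ for all $i$. It suffices to take $\theta_2=(0,(I-S_l)(V-V_*))$ with $l$ large. Then $\Phi(N)\ge-\frac12\mathcal H(\theta_1,\theta_1)+\frac12\beta(N)$, and $\beta$ has finite sublevel sets.

Let $N$ be a minimizer and put $\theta'=\theta-\zeta_N$. Comparing $N$ with the sequences obtained by changing $N_i$ by $\pm1$ gives

$$|\psi_i(\theta'-\theta_*)|\le\tfrac32t_i\ \text{ for all }i,\qquad \operatorname{sign}(N_i)\,\psi_i(\theta'-\theta_*)\ge\tfrac12t_i\ \text{ if }N_i\ne0 .$$

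Let $\mathcal B_N\subset\mathcal B$ be the set defined by these inequalities. Up to a null set, the sets $\zeta_N+\mathcal B_N$ with $N\ne0$ cover $\mathcal B^c$.

*Step 3: the cost of a shift.* Work on the event of Lemma 5. Fix $N\ne0$, write $\zeta_N=(\Delta,W)$, and let $\theta'\in\mathcal B_N$ satisfy $\theta'+\zeta_N\in\mathcal F$. The prior density of $d$ is bounded, and bounded below on $\mathcal B$. By the Cameron–Martin formula, the shift multiplies the posterior density by at most a constant times $e^{-\mathcal D/2}$, where

$$\mathcal D=\Lambda(\theta'+\zeta_N)-\Lambda(\theta')+\int V'\Omega W+\tfrac12\int W\Omega W .$$

Lemmas 6 and 7 and the sign conditions give

$$\mathcal D\ge\{\tfrac12-o(1)\}\beta(N)+\tfrac12\int W\Omega W-O^*(\mathcal R).$$

We bound the terms of $\mathcal R$. First, $\beta(N)\gtrsim\delta^{-2}$. Next, (A.1) gives $n\|h(\zeta_N)\|_1\lesssim\beta(N)/\delta$. Also $|\Delta|\le\beta(N)/(t_0J)\lesssim\delta^7\beta(N)$. So all terms other than $\delta^{-4}\|W\|_{1/2}^2$ contribute $O^*(\delta)\beta(N)$.

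For $k\ge n^{1/10}$ we have $a(k)\gtrsim k\delta^{-8}$. The contribution of these frequencies of $W$ is therefore absorbed by $\frac12\int W\Omega W$. For the lower frequencies, use $|\widehat W_k|\le\|h(\zeta_N)\|_1+|\Delta|/k$ and $\|h(\zeta_N)\|_1\lesssim n^{3/5}$ to get

$$\sum_{1\le k<n^{1/10}}k|\widehat W_k|^2\lesssim n^{4/5}\|h(\zeta_N)\|_1+L|\Delta| .$$

This again contributes $O^*(\delta)\beta(N)$. Hence $\mathcal D\ge\beta(N)/4$, uniformly in $N$ and $\theta'$.

*Step 4: summation.* Each shifted set is compared with a subset of $\mathcal B$, whose posterior mass is at most one. There are $O(2^j)$ indices of level $j$. Thus

$$\Pi(\mathcal F\setminus\mathcal B\mid x^{(n)})\lesssim\sum_{N\ne0}e^{-\beta(N)/8}\lesssim\sum_{j\ge j_0}2^je^{-j^{p/4}/8}=o(1/n).\qquad\square$$

**Proof of Theorems 1 and 2.** First take the flat prior on $\mu$. Theorem 1 follows from Proposition 1, Lemma 2 and (A.3).

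For Theorem 2, let $\overline x$ be the sample mean and put

$$\Psi=\frac1{z-1}\Big(\frac1H\sum_{t=n+1}^{n+H}z^t-\frac1{n+1}\sum_{t=0}^nz^t\Big),$$

omitting the first sum when $H=\infty$. Uniformly over $H\ge n/L$,

$$|\Psi|\preceq|\lambda|^{-1}(1+n|\lambda|)^{-1}.$$

Given $\theta$, the flat prior makes the posterior of $X_H-\overline x$ its Gaussian conditional law given $y$. Its mean and variance are

$$m_\theta=\langle\Psi,\xi_\theta\rangle_{g_\theta},\qquad s_\theta^2=\min_{\xi\in\mathcal P}\|\Psi-\xi\|^2_{g_\theta}.$$

Here $m_\theta$ is the minimizing coefficient vector applied to $y$. In particular, $\widehat X_H=\overline x+m_{\theta_0}$ and $s_H=s_{\theta_0}$.

The oracle's error is a linear combination of the $x_t-\mu_0$ whose coefficients for $0\le t\le n$ sum to $-1$. The Cauchy–Schwarz inequality gives

$$1\le s_H^2\int\Big|\sum_{t=0}^nz^t\Big|^2\frac1{f_{\theta_0}}\lesssim s_H^2\,n^{1-2d_0}. \tag{C.1}$$

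For regular $\theta$ we have $\|\Psi\|_{g_\theta}^2\preceq n^{2d_0-1}$, and the same bound holds for the minimizing polynomials. On $E=\{|\lambda|<n^{-2}\}$, the integral of $|\Psi|^2g_\theta$ is $O^*(n^{4d_0-2})$. By (A.4), the corresponding integrals for the minimizing polynomials are $O^*(n^{2d_0-2})$. Both are $o(s_H^2)$.

Outside $E$, the ratio $g_\theta/g_0$ tends to one uniformly over $\theta\in\mathcal B\cup\{\theta_r\}$. It follows that $s_\theta/s_H\to1$ uniformly. It also follows that the nonrandom minimizer for $g_r$ has squared error $\{1+o(1)\}s_H^2$ under $g_0$. By Pythagoras' theorem,

$$\mathbb E(m_{\theta_r}-m_{\theta_0})^2=o(s_H^2).$$

On the event of Lemma 5, Lemma 6 and (B.2) give $|g_\theta\xi_\theta-g_r\xi_r|\preceq\delta\sqrt n\,\kappa^{3/4}/w$ for all $\theta\in\mathcal B$. Since $d_0\ge0$,

$$|m_\theta-m_{\theta_r}|\preceq\delta\sqrt n\int\frac{\kappa^{3/4}(|\lambda|+1/n)^{1-d_0}}{|\lambda|(1+n|\lambda|)}\preceq\delta n^{d_0-1/2}.$$

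This is $o(s_H)$ by (C.1). Thus all the conditional normal laws with $\theta\in\mathcal B$ approach the oracle law in total variation, in probability. Proposition 1 gives the limit in Theorem 2, and every bound is uniform in $H$. The statements about intervals follow from convergence of the standardized quantiles and the exact normality of $(X_H-\widehat X_H)/s_H$.

Now let $\mu$ have a proper prior density $\pi$. The joint posterior of the parameters and future observations is the flat-prior posterior reweighted by $\pi(\mu)$. Since $s_\infty\to0$, the latter concentrates at $\mu_0$. As $\pi$ is bounded, continuous and positive, the two posteriors merge in total variation, and their density ratio is $O_P(1)$ uniformly. Both theorems therefore carry over, including the statement about $\widehat d$. □

**Proof of Theorem 3.** Suppose the claim fails. The closed sets

$$\mathcal F_N=\{\theta\in[\tfrac18,\tfrac38]\times\mathcal C:\ \mathbb P_\theta(|\widetilde d_n-d|>\epsilon_n/\log n)\le\tfrac13\text{ for all }n\ge N\}$$

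then cover a complete metric space. By Baire's theorem, one of them has an interior point $\theta=(d,V)$ with $1/8<d<3/8$.

Put $\Delta=3\epsilon_n/L$ and $\theta_n=(d+\Delta,\,V-\Delta\min(\eta,40L))$. Then $\theta_n\to\theta$, so eventually $\theta_n$ lies in the same set $\mathcal F_N$. The two spectra agree outside an interval of length $O(n^{-20})$. Their covariance matrices therefore differ entrywise by $O(n^{-5})$, and have eigenvalues bounded below. Hence the two laws merge in total variation.

The disjoint events $|\widetilde d_n-d|\le\epsilon_n/L$ and $|\widetilde d_n-d-\Delta|\le\epsilon_n/L$ would then each have $\mathbb P_\theta$-probability at least $2/3-o(1)$, which is impossible. □
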